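# Information Bounds for Gaussian hidden Markov Models with Partly Discarded Time Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-stage penalized maximum likelihood estimator for Gaussian hidden Markov models starts from a mixture fit that ignores the time order. We ask how much of the order a better procedure must use. For a stationary model with positive transition probabilities, divide the $n$ time points into $B$ arbitrary cells and forget the order within each cell. The remaining Fisher information is $nJ_*+O(Q)$, where $J_*$ does not depend on the cells and $Q=O(B)$ is an explicit index of the partition. If the state laws are distinct, no estimator based on $o(n)$ cells improves, in the local asymptotic minimax sense, on a consistent first-stage estimate of the mixture parameters. For a positively correlated chain with two distinct states, the optimal rate for the transition matrix is $B^{-1/2}$ for intervals and $(1+B^2/n)^{-1/2}$ for random cells of equal size.

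**Keywords:** Gaussian hidden Markov models, independence likelihood, Fisher information, lower bounds

## 1. Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain and of observations whose laws are selected by that chain. In a stationary Gaussian HMM each observation has a normal mixture law, which can be fitted as if the sample were independent, see Lindgren [12] and Kontorovich et al. [10]. Alexandrovich [1] takes a penalized fit of this kind as the first stage of an estimator. The second stage maximizes the penalized HMM likelihood near the result.

The first stage thus uses none of the time order, and the second uses all of it. One might hope to improve the first stage by using a little of the order, for instance by comparing the empirical distributions on many short time intervals or on many random subsamples. The present work bounds what any such procedure can achieve.

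We assume that all transition probabilities are positive. The time points are partitioned arbitrarily into $B$ cells, and only the unordered values in each cell are kept. The main result, Theorem 4, holds for every sample size. It says that the remaining Fisher information differs from $nJ_*$, for a fixed matrix $J_*$, by at most a multiple of an index $Q$. This index measures how strongly pairs of nearby time points concentrate on pairs of cells. If the state laws are distinct and the transition matrix has an eigenvalue in $(0,1)$, a lower bound of the same form holds for every partition.

Two thresholds result.

- For distinct state laws, a consistent first stage is optimal for the mixture parameters as long as $B=o(n)$, whatever the shape of the cells.
- The transition matrix cannot be estimated faster than $Q^{-1/2}$, and here the shape matters. For a positively correlated chain with two distinct states, consistency is possible as soon as $B\to\infty$ if the cells are intervals. For random cells of equal size it requires $B/\sqrt n\to\infty$, and this suffices.

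We also describe what the second stage gains. For distinct state laws and a nonsingular transition matrix, it reduces the asymptotic variance in every direction except those of the marginal mean and variance.

The closest earlier results concern the two extreme partitions. For the ordered sample, local asymptotic normality is due to Bickel and Ritov [3], and the MLE was treated by Bickel et al. [4]. Kessler et al. [9] give an efficiency bound for a Markov chain with a parametric marginal law, where the order is observed and the transitions are unrestricted. Hannan and Robbins [8] and Han and Niles-Weed [7] study completely shuffled samples of independent, non-identically distributed observations. Le Cam and Yang [11] study local asymptotic normality under loss of information in general. The asymptotic normality of the mixture fit goes back to Lindgren [12], see also Dannemann and Holzmann [6]. We are not aware of an earlier information bound for arbitrary partitions of a dependent sample.

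The main difficulty is that different cells may be strongly dependent and that their number may grow almost linearly in $n$. We use the splitting of Nummelin [13] to find independent observations in the cells, and then permute only these. A similar reservoir of independent observations appears in the analysis of shuffling by Balle et al. [2]. The resulting Proposition 11 is analogous to the Boltzmann–Gibbs principle of Brox and Rost [5].

## 2. The model and main results

Throughout, $K\ge2$ is fixed and $n\ge2$. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\Phi=(\phi_{kl})$, $\pi$ | transition matrix and its stationary row vector |
| $\varphi_k$ | density of $N(\mu_k,\sigma_k^2)$ |
| $f=\sum_k\pi_k\varphi_k$ | marginal density |
| $\eta=(\pi_1,\dots,\pi_{K-1},\mu_1,\dots,\mu_K,\sigma_1^2,\dots,\sigma_K^2)$ | mixture parameter |
| $\mathbf 1$, $\mathrm{Id}$ | column of ones, identity matrix |

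Table 1: **Notation**

**Definition 1.** Let $\Theta$ be the set of all $\theta=(\Phi,\mu_1,\dots,\mu_K,\sigma_1^2,\dots,\sigma_K^2)$ with all $\phi_{kl}>0$ and all $\sigma_k^2>0$. After dropping the last column of $\Phi$, it is an open subset of a Euclidean space. Under $\mathbb P_\theta$, the chain $(X_i)_{i\in\mathbb Z}$ is stationary with transition matrix $\Phi$. Given the chain, the $Y_i$ are independent with densities $\varphi_{X_i}$. We call $\theta$ *regular* if $\varphi_1,\dots,\varphi_K$ are distinct.

**Definition 2.** A *grouping* $\mathcal P$ is a partition of $\{1,\dots,n\}$ into nonempty cells $A_1,\dots,A_B$ of sizes $n_1,\dots,n_B$. Let $T_{\mathcal P}$ list, for each $b$, the order statistics of $(Y_i)_{i\in A_b}$. A statistic is *$\mathcal P$-symmetric* if it is a function of $T_{\mathcal P}$. The Fisher information matrix of $T_{\mathcal P}$ is denoted by $J(\theta,\mathcal P)$.

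**Definition 3.** For $0<r<1$ put
$$N_r(b,b')=\sum_{i\in A_b,\ j\in A_{b'},\ i\ne j}r^{|i-j|},\qquad Q_r(\mathcal P)=\sum_{b,b'=1}^B\frac{N_r(b,b')^2}{n_bn_{b'}}.$$
Define $q(\mathcal P)$ in the same way from the counts $N(b,b')=\#\{(i,j)\in A_b\times A_{b'}:|i-j|=1\}$.

On the centered functions in $L^2(f)$ consider the operator
$$\mathcal Cg(y)=\sum_{t\in\mathbb Z}\mathbb E[g(Y_t)\mid Y_0=y].\tag{1}$$
It is invertible by Lemma 10. Set
$$\psi_\theta=\mathcal C^{-1}\nabla_\theta\log f,\qquad J_*(\theta)=\mathbb E\big[\psi_\theta(Y_0)\,\nabla_\theta\log f(Y_0)^{\mathsf T}\big].\tag{2}$$

**Theorem 4** (Information bound).

(a) *For every compact $\Theta_1\subset\Theta$ there are $C<\infty$ and $\rho\in(0,1)$ such that*
$$-C\le v^{\mathsf T}\big(J(\theta,\mathcal P)-nJ_*(\theta)\big)v\le C\,Q_\rho(\mathcal P)$$
*for all $\theta\in\Theta_1$, all $n$, all groupings and all unit vectors $v$.*

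(b) *Let $\theta$ be regular and let $\Phi$ have an eigenvalue $\lambda\in(0,1)$. Then there are $c>0$ and a unit vector $v$ with $J_*(\theta)v=0$ such that, for all $n$ and all groupings,*
$$v^{\mathsf T}J(\theta,\mathcal P)v\ge c\,Q_\lambda(\mathcal P).$$

The bases $\rho$ and $\lambda$ may differ. The next statement, proved in Appendix A, shows that this does not affect the order for intervals or for random cells of equal size.

**Proposition 5.** *Fix $0<r<1$.*

1. *For every grouping, $1\le q\le4B$ and $r^2q\le Q_r\le(2r/(1-r))^2B$.*
2. *If all cells are intervals, then $q\ge B/3$.*
3. *If all cells have size $n/B$, then $q\ge B^2/n$. For a uniformly random grouping of this kind, $\mathbb EQ_r\le C_r(1+B^2/n)$.*
4. *Along any sequence of groupings, $Q_r=o(n)$ if and only if $B=o(n)$.*

Under the assumptions of Theorem 4(b), it follows that $n^{-1}J(\theta,\mathcal P_n)\to J_*(\theta)$ exactly when $\mathcal P_n$ has $o(n)$ cells.

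For regular $\theta$ let $s=\nabla_\eta\log f$, $D=\partial\eta/\partial\theta$ and
$$M=\mathbb E[s(Y_0)s(Y_0)^{\mathsf T}],\qquad\Sigma=\sum_{t\in\mathbb Z}\mathbb E[s(Y_t)s(Y_0)^{\mathsf T}],\qquad V=M^{-1}\Sigma M^{-1}.$$
The first-stage estimator of [1] maximizes $\sum_i\log f(Y_i)+\sum_k\tilde p_n(\sigma_k^2)$ over $\eta$, with a penalty such as $\tilde p_n(\sigma^2)=-1/(n\sigma^2)$. It is symmetric for every grouping.

**Theorem 6** (Optimality of the first stage). *Let $\theta_0$ be regular, let $\theta_{n,h}=\theta_0+h/\sqrt n$, and let $\mathcal P_n$ be any groupings with $o(n)$ cells.*

(a) *For all $\mathcal P_n$-symmetric estimators $\hat\eta_n$, and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,*
$$\sup_{F\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}\ \mathbb E_{\theta_{n,h}}\ell\big(\sqrt n(\hat\eta_n-\eta(\theta_{n,h}))\big)\ge\int\ell\,dN(0,V).$$

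(b) *Suppose that $\tilde p_n'=o(\sqrt n)$ uniformly on compact subsets of $(0,\infty)$, and that the suitably labelled first-stage estimator is consistent at $\theta_0$. Then it attains the bound for every such $\ell$ that is bounded and continuous.*

The consistency assumed in (b) is the subject of [1, Section 3.3], where the proof is written out for $K=2$.

We turn to the transition matrix. The lower bound is stated for its trace, which does not depend on the labelling. A grouping may now be random, provided that it is independent of the data and known to the estimator.

**Theorem 7** (Rate for the transition matrix).

(a) *For every $\theta_0\in\Theta$ there are $c>0$ and $\rho\in(0,1)$ with the following property. Let $\bar Q\ge\mathbb EQ_\rho(\mathcal P)$, and obtain $\theta_1$ from $\theta_0$ by adding $2c\bar Q^{-1/2}(\mathrm{Id}-\mathbf 1\pi)$ to the transition matrix. Then $\theta_1\in\Theta$, and every $\mathcal P$-symmetric estimator of $\operatorname{tr}\Phi$ errs by at least $c\bar Q^{-1/2}$ with probability at least $1/4$ under $\theta_0$ or under $\theta_1$.*

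(b) *Let $K=2$, and let $\Theta_1$ be a compact set of regular parameters with $\phi_{11}+\phi_{22}>1$. There is a $\mathcal P$-symmetric estimator of $\Phi$ whose error, up to labelling, is $O_P(q(\mathcal P)^{-1/2})$, uniformly over $\Theta_1$, $n$ and $\mathcal P$.*

By Proposition 5, the optimal rate in the setting of (b) is $B^{-1/2}$ for intervals and $(1+B^2/n)^{-1/2}$ for random cells of equal size.

*Proof of (a).* Suppose that $\theta$ and $\theta'$ have the same $\eta$, and that the segment between them lies in a fixed compact subset of $\Theta$. Then $f$ is constant on the segment, so $J_*$ vanishes in its direction. The $L^1$-norm of the derivative of a density is at most the square root of the Fisher information. Hence Theorem 4(a) gives
$$d_{TV}\big(\mathcal L_\theta(T_{\mathcal P}),\mathcal L_{\theta'}(T_{\mathcal P})\big)\le C|\theta-\theta'|\,Q_\rho(\mathcal P)^{1/2}.\tag{3}$$
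Since $\bar Q\ge\rho^2$, a small $c$ keeps $\theta_1$ in a fixed compact ball around $\theta_0$. Averaging (3) over $\mathcal P$ bounds the distance between the two laws of $(\mathcal P,T_{\mathcal P})$ by $1/2$ for small $c$. The traces differ by at least $2c\bar Q^{-1/2}$, so the two error probabilities add up to at least $1/2$. □

Inequality (3) does not need regularity. It shows that the consistency theorem [1, Theorem 5] must be read as assuming distinct state laws, and that no other symmetric first stage removes this assumption. As in [1], consistency refers to the class of parameters giving the same law of $(\mu_{X_i},\sigma^2_{X_i})_{i\in\mathbb Z}$.

**Corollary 8.** *Let $K=3$ and $\delta<1/2$, and let the groupings $\mathcal P_n$ have a bounded number of cells. There are $\theta_0,\theta_1\in\Theta$ such that no estimator whose means lie within $\delta$ of $\mathcal P_n$-symmetric statistics is consistent at both.*

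*Proof.* Take $\pi=(\frac14,\frac14,\frac12)$, $\Phi=\mathbf 1\pi+t(2,0,-1)^{\mathsf T}(1,0,-1)$ and unit variances. Let the means be $(0,0,1)$ for $\theta_0$ and $(1,1,0)$ for $\theta_1$. At $t=0$ both give the same i.i.d. observations. By (3), we can fix $t>0$ such that the two laws of $T_{\mathcal P_n}$ have distance at most $1/2$ for all $n$.

The probabilities $u_m$ that $m$ successive states lie in $\{1,2\}$ are
$$u_1=\tfrac12,\qquad u_2=\tfrac14+\tfrac t2,\qquad u_3=\tfrac18+\tfrac t2+t^2.$$
If a single state carried the repeated mean, we would have $u_1u_3=u_2^2$. In fact $u_1u_3-u_2^2=t^2/4$. So the median of the three means equals $j$ on the whole class of $\theta_j$. For an estimator consistent at both points, comparing the median of the symmetric statistics with $1/2$ would give a test with vanishing error probabilities. This contradicts the bound on the distance. □

Finally, consider the ordered sample. Its information per observation converges to a matrix $I_0$, see Bickel et al. [4]. According to [1, Theorem 7], the second stage estimates $\eta$ with asymptotic covariance $V^{full}=DI_0^{-1}D^{\mathsf T}$.

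**Theorem 9** (Gain of the second stage). *Let $\theta$ be regular. Then $I_0$ is nonsingular and $V-V^{full}$ is positive semidefinite.*

(a) *$V=V^{full}$ if and only if the hidden states are independent.*

(b) *If $\Phi$ is nonsingular, the kernel of $V-V^{full}$ is spanned by $\nabla_\eta\mathbb EY_0$ and $\nabla_\eta\mathbb EY_0^2$. In particular, every diagonal entry of $V-V^{full}$ is positive.*

## 3. Proofs

### 3.1. Preliminary results

The central estimate does not use the normal law. Let $(Z_i)$ be a stationary Markov chain on a standard Borel space, with marginal law $\omega$. Suppose that it has a transition density $k$ with respect to $\omega$ such that
$$2\varepsilon\le k\le1/\varepsilon\tag{4}$$
for some $\varepsilon\in(0,1/2]$. Let $Y_i$ be a fixed measurable function of $Z_i$. For the HMM we take $Z_i=(X_i,Y_i)$ and $k=\phi_{xx'}/\pi_{x'}$. One $\varepsilon$ then serves on any compact subset of $\Theta$.

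We write $\|\cdot\|$ for the $L^2$-norm. In Sections 3.1 and 3.2 the constants $C$ depend only on $\varepsilon$, and
$$\rho=(1-\varepsilon)^{1/4}.$$

By stationarity, $k$ integrates to one in either variable. So does $\tilde k=(k-\varepsilon)/(1-\varepsilon)$, which is at least $\varepsilon$ and defines a contraction of $L^2(\omega)$. Therefore
$$|\operatorname{Cov}(F,G)|\le(1-\varepsilon)^d\|F\|\|G\|\tag{5}$$
whenever $F$ is a function of $(Z_i)_{i\le0}$ and $G$ is a function of $(Z_i)_{i\ge d}$.

The density of $(Z_1,\dots,Z_n)$ is $p(z)=\prod_{t<n}k(z_t,z_{t+1})$, with one factor for each *edge* $(t,t+1)$. It can be generated as follows. Cut each edge independently with probability $\varepsilon$, and let $R$ be the set of cuts. Given $R$, use the factor $1$ on the cut edges and $\tilde k$ on the others.

Call a time point *free* if all edges touching it are cut. Given $R$, the variables at free points are i.i.d. with law $\omega$ and independent of the remaining variables.

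For the Gaussian model we need one further fact. The functions
$$y^je^{\beta_1y+\beta_2y^2},\qquad j=0,1,\dots,\quad\beta\in\mathbb R^2,\tag{6}$$
are linearly independent, as their growth for $y\to\infty$ shows. At a regular $\theta$ it follows that $f$ determines $\eta$ up to labelling and that $M$ is nonsingular. It also follows that there are bounded functions $\gamma_1,\dots,\gamma_K$ with $\int\gamma_k\varphi_l=\delta_{kl}$.

**Lemma 10.**

(a) *Under (4), the operator (1) is self-adjoint and $\varepsilon^2\|g\|^2\le\langle g,\mathcal Cg\rangle\le C\|g\|^2$.*

(b) *At a regular $\theta$ the matrix $D$ is surjective, and*
$$\psi_\theta=D^{\mathsf T}M\Sigma^{-1}s,\qquad J_*=D^{\mathsf T}V^{-1}D.$$
*The function $\psi_\theta(y)$ is smooth in $\theta$. Its derivatives are bounded by polynomials in $|y|$, locally uniformly in $\theta$.*

*Proof.* (a) Boundedness follows from (5), and self-adjointness from stationarity. Moreover, $\langle g,\mathcal Cg\rangle=\lim n^{-1}\operatorname{Var}\sum_{i\le n}g(Y_i)$. Given $R$, each free point contributes $\|g\|^2$ to the variance. The expected number of free points is at least $\varepsilon^2n$.

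(b) For $t\neq0$ and centered $g$,
$$\mathbb E[g(Y_t)\mid Y_0=y]=\sum_kc_k\frac{\varphi_k(y)}{f(y)},\qquad c_k=\pi_k\mathbb E[g(Y_t)\mid X_0=k].$$
Since $\sum_kc_k=0$, this is a combination of the weight scores $(\varphi_k-\varphi_K)/f$. Hence $\mathcal Cs=As$ for a matrix $A$. Multiplying by $s^{\mathsf T}$ and taking expectations gives $AM=\Sigma$, which is nonsingular by (a). Both formulas now follow from (2).

Any derivative $\dot\pi$ with $\dot\pi\mathbf 1=0$ is produced by $\dot\Phi=\mathbf 1\dot\pi(\mathrm{Id}-\Phi)$. So $D$ is surjective.

All derivatives of $\log f$ have locally uniform polynomial bounds. The sum of the terms $t\ne0$ in $\Sigma$ is a rational function of $\Phi$ and of the integrals $\int s\varphi_k$. This gives the last assertion. □

### 3.2. Bounds on conditional expectations given a grouping

**Proposition 11.** *Assume (4). Let $u_t=u(Z_t,Z_{t+1})$ be centered and square integrable, and let $\psi=\mathcal C^{-1}\sum_{t\in\mathbb Z}\mathbb E[u_t\mid Y_0=\cdot\,]$. For every grouping, with $T_{\mathcal P}$ the unordered values in its cells,*
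$$\Big\|\,\mathbb E\Big[\sum_{t=1}^{n-1}u_t\,\Big|\,T_{\mathcal P}\Big]-\sum_{i=1}^n\psi(Y_i)\Big\|^2\le C\,Q_\rho(\mathcal P)\,\|u_0\|^2.$$

The proof splits the sum into local terms that are centered in two separate coordinates. It then shows that permuting the free points makes most of these terms orthogonal.

Let $p^{\,j}$ be $p$ with the factors of the edges touching $j$ omitted, and define $p^{\,i,j}$ likewise. By (4), the $L^2$-norms under $p$, $p^{\,j}$ and $p^{\,i,j}$ agree up to a factor $C$. A function is *centered in $z_j$* if its $\omega$-integral over $z_j$ vanishes. All intervals are subsets of $\{1,\dots,n\}$.

In the next lemma, the factors $k_t$ of $p$ may depend on the edge $(t,t+1)$. Each must satisfy (4) and integrate to one in either variable. The construction of the cuts is unchanged, and we set $k_0=k_n=1$.

**Lemma 12.** *Let $h\in L^2(p)$ have mean zero and depend only on the coordinates in an interval $I'$. Then*
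$$hp=\sum_{I\supseteq I'}\ \sum_{j\in I}h_{I,j}\,p^{\,j},$$
*where $I$ runs over intervals, $h_{I,j}$ depends only on $z_I$ and is centered in $z_j$, and*
$$\|h_{I,j}\|\le C\rho^{2(|I|-|I'|)}\|h\|.$$
*The maps $h\mapsto h_{I,j}$ are linear. If neither $h$ nor any factor $k_t$ depends on some coordinate $z_i$, then no $h_{I,j}$ does.*

*Proof.* Consider the smallest interval containing $I'$ such that all edges leaving it are cut. Let $E_H$ be the event that this interval equals $H=[a,b]$. Then $\mathbb P(E_H)\le(1-\varepsilon)^{|H|-|I'|}$.

Given $E_H$, the vector $Z_H$ is independent of the other coordinates. Its density is $\hat p=\prod_{a\le t<b}\hat k_t$, where $\hat k_t=k_t$ on the edges inside $I'$ and $\hat k_t=\tilde k_t$ on the others. In particular, $Z_{I'}$ keeps its unconditional law.

Put $\hat k_{a-1}=\hat k_b=1$ and $h_{b+1}=0$. For $j\in H$ define
$$h_j=\mathbb E[h\mid E_H,Z_j,\dots,Z_b],\qquad d_j=\frac{h_j}{\hat k_{j-1}}-\frac{h_{j+1}}{\hat k_j}.$$
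Then $\sum_{j\in H}d_j=h$ and $\mathbb E[d_j^2\mid E_H]\le4\varepsilon^{-2}\|h\|^2$. In terms of the marginal densities of $\hat p$,
$$d_j\hat p=\hat p_{<j}\,h_j\,\hat p_{\ge j}-\hat p_{\le j}\,h_{j+1}\,\hat p_{>j}.$$
Integrating either term over $z_j$ gives $\hat p_{<j}h_{j+1}\hat p_{>j}$. For $j=b$ this uses that $h$ has mean zero. Thus $d_j\hat p$ is centered in $z_j$.

Let $\kappa_H(z)=\mathbb P(E_H\mid Z=z)$, so that $\sum_H\kappa_H=1$. This function is a product of factors $\varepsilon/k_t$ and $1-\varepsilon/k_t$. It depends only on $z_I$, where $I$ is $H$ together with its neighbours. Also, $\kappa_Hp$ equals $\hat p$ times a function of the coordinates outside $H$. Hence $\kappa_Hd_jp$ is centered in $z_j$, and
$$hp=\sum_H\sum_{j\in H}\big(\kappa_Hd_jk_{j-1}k_j\big)\,p^{\,j}.$$
Since $p^{\,j}$ does not depend on $z_j$, the bracket is centered in $z_j$. Its norm is controlled by
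$$\|\kappa_Hd_j\|^2\le\mathbb E[\kappa_Hd_j^2]=\mathbb P(E_H)\,\mathbb E[d_j^2\mid E_H]\le C\rho^{4(|H|-|I'|)}\|h\|^2.$$
Each $I$ arises from at most four intervals $H$. Collecting terms gives the expansion, and the last two assertions can be read off the formulas. □

**Lemma 13.** *For each interval $I$ and distinct $i,j\in I$, let $h_{I,i,j}$ depend only on $z_I$ and be centered both in $z_i$ and in $z_j$. Suppose that $\|h_{I,i,j}\|\le|I|^3\rho^{2|I|}$. Then every $\mathcal P$-symmetric $G$ with $\|G\|\le1$ satisfies*
$$\Big|\sum_{I,i,j}\int G\,h_{I,i,j}\,p^{\,i,j}\,d\omega^n\Big|\le C\,Q_\rho(\mathcal P)^{1/2}.$$

*Proof.* For $\alpha=(I_\alpha,i_\alpha,j_\alpha)$ put
$$W_\alpha(R,Z)=h_\alpha(Z)\,\frac{\mathbf 1\{i_\alpha,j_\alpha\text{ free}\}}{\mathbb P(i_\alpha,j_\alpha\text{ free})},\qquad W=\sum_\alpha W_\alpha.$$
Given that $i$ and $j$ are free, $Z$ has density $p^{\,i,j}$. So the sum in the statement equals $\mathbb E[GW]$, and $\|W_\alpha\|\le C\|h_\alpha\|$.

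Given $R$, let $\sigma$ be uniform on the group that permutes the free points within each cell, independently of $Z$. Write $Z^\sigma=(Z_{\sigma(t)})_t$. This group preserves both $G$ and the conditional law of $Z$. Let $\bar W$ be the average of $W(R,Z^\sigma)$ over $\sigma$. Averaging is an orthogonal projection, so $|\mathbb E[GW]|\le\|\bar W\|$ and
$$\|\bar W\|^2=\sum_{\alpha,\beta}\mathbb E\big[W_\alpha(R,Z)\,W_\beta(R,Z^\sigma)\big].\tag{7}$$

Condition on $R$ and $\sigma$. We may assume that $i_\beta$ and $j_\beta$ are free, since otherwise $W_\beta=0$. The second factor in (7) is then centered in each of the free coordinates $\sigma(i_\beta)$ and $\sigma(j_\beta)$. The conditional expectation therefore vanishes unless both lie in $I_\alpha$. In that case it is at most $w_\alpha w_\beta$, where $w_\alpha=\mathbb E[W_\alpha^2\mid R]^{1/2}$.

Write $b(i)$ for the cell of $i$, and $i\sim i'$ if $b(i)=b(i')$. Let $r_b$ be the maximum of $1$ and the number of free points in $A_b$. For distinct $i,j$ and free $i_\beta,j_\beta$,
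$$\mathbb P\big(\sigma(i_\beta)=i,\ \sigma(j_\beta)=j\mid R\big)\le\frac{2\cdot\mathbf 1\{i\sim i_\beta,\ j\sim j_\beta\}}{r_{b(i)}r_{b(j)}}.\tag{8}$$

Next we average over $R$. The product $w_\alpha w_\beta$ depends only on the edges touching $I_\alpha\cup I_\beta$. Define $r_b^\circ\le r_b$ like $r_b$, but using only the $m_b$ points of $A_b$ at distance at least two from this set. The family $(r^\circ_b)_b$ is independent of $w_\alpha w_\beta$, and
$$n_b\le(m_b+1)(|I_\alpha|+|I_\beta|+4).$$
At least half of these $m_b$ points have the same parity. They are free independently, each with probability at least $\varepsilon^2$. For a binomial variable $S$ with parameters $m$ and $\varepsilon^2$,
$$\mathbb E(S\vee1)^{-2}\le6\,\mathbb E\frac1{(S+1)(S+2)}\le\frac6{\varepsilon^4(m+1)(m+2)}.$$
Thus $\mathbb E(r_b^\circ)^{-2}\le C(m_b+1)^{-2}$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{w_\alpha w_\beta}{r_br_{b'}}\le C\,\frac{|I_\alpha|^2\|W_\alpha\|\;|I_\beta|^2\|W_\beta\|}{n_bn_{b'}}.\tag{9}$$

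At most $L$ intervals of length $L$ contain two given points, and each carries at most $L^2$ indices $\alpha$. Hence
$$\sum_{\alpha:\ i,j\in I_\alpha}|I_\alpha|^2\|W_\alpha\|\le C\sum_{L>|i-j|}L^8\rho^{2L}\le C\rho^{|i-j|}.$$
Insert (8) and (9) into (7), and write $(i',j')=(i_\beta,j_\beta)$. We obtain
$$\|\bar W\|^2\le C\sum_{i\ne j}\ \sum_{i'\ne j'}\mathbf 1\{i\sim i',\ j\sim j'\}\frac{\rho^{|i-j|}\rho^{|i'-j'|}}{n_{b(i)}n_{b(j)}}=C\,Q_\rho(\mathcal P).\qquad□$$

*Proof of Proposition 11.* By (5) and Lemma 10(a), $\|\psi\|\le C\|u_0\|$. Replace $u_t$ by $u_t-\psi(Y_{t+1})$ and rescale. Since $\sum_i\psi(Y_i)$ is symmetric and $Q_\rho\ge\rho^2$, it suffices to prove $\|\mathbb E[U\mid T_{\mathcal P}]\|\le CQ_\rho^{1/2}$ for $U=\sum_{t=1}^{n-1}u_t$, under the assumptions
$$\|u_0\|\le1,\qquad\sum_{t\in\mathbb Z}\mathbb E[u_t\mid Y_0]=0.\tag{10}$$

*Step 1.* Apply Lemma 12 to each $u_t$ and collect terms:
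$$Up=\sum_I\sum_{i\in I}h_{I,i}\,p^{\,i},\qquad\|h_{I,i}\|\le C|I|\rho^{2|I|}.\tag{11}$$
Let $a_{I,i}(z_i)$ be the integral of $h_{I,i}p^{\,i}$ over all coordinates other than $z_i$, and let $a_i=\sum_Ia_{I,i}$. Integrating (11) over these coordinates removes every term whose second index is not $i$. Therefore $a_i(Z_i)=\mathbb E[U\mid Z_i]$.

*Step 2.* The function $h_{I,i}-a_{I,i}$ is centered in $z_i$. For almost every fixed value of $z_i$, it has mean zero under $p^{\,i}$ as a function of the other coordinates. Apply Lemma 12 to this function and to the density $p^{\,i}$, whose factors at the edges touching $i$ equal $1$.

By the last assertion of the lemma, the resulting terms depend on $z_i$ only through the fixed value. In particular, the terms with $j=i$ vanish. Now let the fixed value vary. By linearity and Fubini's theorem, the remaining terms are centered in $z_i$ as well as in $z_j$. An interval $I$ has at most $|I|^2$ subintervals, so
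$$Up=\sum_ia_i\,p^{\,i}+\sum_I\ \sum_{i,j\in I,\ i\ne j}h_{I,i,j}\,p^{\,i,j},\qquad\|h_{I,i,j}\|\le C|I|^3\rho^{2|I|}.\tag{12}$$

*Step 3.* Let $G$ be $\mathcal P$-symmetric with $\|G\|\le1$. Under $p^{\,i}$ the variable $Z_i$ is independent of the others, and $G$ depends on it only through $Y_i$. Hence
$$\Big|\int Ga_ip^{\,i}\,d\omega^n\Big|\le C\,\|\mathbb E[U\mid Y_i]\|.$$
By (10), $\mathbb E[U\mid Y_i]=-\sum_{t\notin[1,n-1]}\mathbb E[u_t\mid Y_i]$. By (5), its norm is at most $C\big((1-\varepsilon)^{i}+(1-\varepsilon)^{n-i}\big)$.

The first sum in (12) thus contributes at most $C$ to $|\mathbb E[GU]|$. The second contributes at most $CQ_\rho^{1/2}$ by Lemma 13. Taking the supremum over $G$ completes the proof. □

### 3.3. Proof of Theorem 4

*Proof.* (a) The score of $(Z_1,\dots,Z_n)$ in the direction $v$ is
$$S_n=\partial_v\log\big(\pi_{X_1}\varphi_{X_1}(Y_1)\big)+\sum_{t=1}^{n-1}u_t,\qquad u_t=\partial_v\log\big(\phi_{X_tX_{t+1}}\varphi_{X_{t+1}}(Y_{t+1})\big).$$
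All terms are centered, with norms bounded uniformly on $\Theta_1$. The density of $T_{\mathcal P}$ is a finite sum of complete-data densities, taken over hidden paths and permutations. So it is positive and smooth in $\theta$, and its score is $\dot\ell=\mathbb E[S_n\mid T_{\mathcal P}]$.

We also have $\mathbb E[S_n\mid Y_i]=\partial_v\log f(Y_i)$. Letting $i$ and $n-i$ tend to infinity and using (5) gives
$$\sum_{t\in\mathbb Z}\mathbb E[u_t\mid Y_0]=\partial_v\log f(Y_0).$$
With $\Psi=\sum_iv^{\mathsf T}\psi_\theta(Y_i)$, Proposition 11 yields
$$\|\dot\ell-\Psi\|^2\le C\,Q_\rho(\mathcal P)\tag{13}$$
uniformly on $\Theta_1$.

Since $\Psi$ is symmetric, $\mathbb E[\dot\ell\Psi]=\mathbb E[S_n\Psi]=nv^{\mathsf T}J_*v$. By (5), $\mathbb E\Psi^2=nv^{\mathsf T}J_*v+O(1)$. Therefore
$$v^{\mathsf T}J(\theta,\mathcal P)v=\|\dot\ell\|^2=nv^{\mathsf T}J_*v+\|\dot\ell-\Psi\|^2+O(1),$$
which gives both inequalities.

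(b) Choose a real vector $x$ with $\Phi x=\lambda x$ and $\sum_k\pi_kx_k^2=1$. Then $\pi x=0$. Put $g=\sum_kx_k\gamma_k$. Consider the path $\Phi_t=\mathbf 1\pi+t(\Phi-\mathbf 1\pi)$ for $t$ near $1$, with the state laws fixed, and let $v\ne0$ be its tangent. The marginal law is constant along the path, so $J_*v=0$. Moreover,
$$\mathbb E_t[g(Y_i)g(Y_j)]=(t\lambda)^{|i-j|},\qquad i\ne j.$$
Define the symmetric statistic
$$F=\sum_{i\ne j}w_{ij}\,g(Y_i)g(Y_j),\qquad w_{ij}=\frac{N_\lambda(b(i),b(j))}{n_{b(i)}n_{b(j)}}.$$
At $t=1$,
$$\partial_t\mathbb E_tF=\sum_{i\ne j}w_{ij}|i-j|\lambda^{|i-j|}\ge Q_\lambda.$$
Also $\sum_{i\ne j}w_{ij}^2\le Q_\lambda$, so $\operatorname{Var}F\le CQ_\lambda$ by Lemma 14 in Appendix B. The Cramér–Rao inequality gives $v^{\mathsf T}Jv\ge Q_\lambda/C$. It remains to normalize $v$. □

### 3.4. Proof of Theorem 6

*Proof.* (a) Fix $h$. For $0\le t\le1$, let $L_t$ be the likelihood ratio of $T_{\mathcal P_n}$ under $\theta_{n,th}$ against $\theta_0$. Write
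$$\partial_tL_t=(a_t+e_t)L_t,\qquad a_t=n^{-1/2}\sum_ih^{\mathsf T}\psi_{\theta_{n,th}}(Y_i).$$
By (13) and Proposition 5, $\sup_t\mathbb E_{\theta_{n,th}}e_t^2\to0$.

Differentiating $\mathbb E_\theta\psi_\theta(Y_0)=0$ gives $\mathbb E\nabla_\theta\psi_\theta(Y_0)=-J_*$. Lemma 10(b), Taylor's formula and the ergodic theorem then show that, under $\theta_0$ and uniformly in $t$,
$$a_t=h^{\mathsf T}\Delta_n-t\,h^{\mathsf T}J_*h+o_P(1),\qquad\Delta_n=n^{-1/2}\sum_i\psi_{\theta_0}(Y_i).$$
By the central limit theorem for uniformly ergodic chains, $\Delta_n\xrightarrow{d}N(0,J_*)$.

With $\Lambda_t=\int_0^ta_{t'}\,dt'$, we have
$$L_1e^{-\Lambda_1}=1+\int_0^1e^{-\Lambda_t}e_tL_t\,dt.$$
Here $\sup_t|\Lambda_t|=O_P(1)$, and
$$\mathbb E_{\theta_0}\int_0^1|e_t|L_t\,dt=\int_0^1\mathbb E_{\theta_{n,th}}|e_t|\,dt\to0.$$
Consequently,
$$\log L_1=h^{\mathsf T}\Delta_n-\tfrac12(Dh)^{\mathsf T}V^{-1}(Dh)+o_P(1).\tag{14}$$

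Restrict $h$ to a complement of $\ker D$. Then (14) is local asymptotic normality with information $V^{-1}$ for the parameter $Dh=\lim\sqrt n(\eta(\theta_{n,h})-\eta(\theta_0))$. In such a sequence of experiments, the local asymptotic minimax risk is at least the expected loss under the centered normal law with the inverse information as covariance, see van der Vaart and Wellner [14, Theorem 3.11.5]. This is the assertion.

(b) With probability tending to one, the estimator is an interior maximizer. The penalty contributes $o_P(\sqrt n)$ to its score equation. Expanding this equation, with the polynomial bounds on the derivatives of $\log f$, gives
$$\sqrt n(\hat\eta_n-\eta(\theta_0))=M^{-1}n^{-1/2}\sum_is(Y_i)+o_P(1).$$
The right side has limiting covariance $V$, and its limiting covariance with $h^{\mathsf T}\Delta_n$ is $Dh$. By (14) and Le Cam's third lemma, $\sqrt n(\hat\eta_n-\eta(\theta_{n,h}))\xrightarrow{d}N(0,V)$ under $\theta_{n,h}$, for every $h$. □

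### 3.5. Proof of Theorem 7(b)

*Proof.* All bounds below are uniform on $\Theta_1$. Let $\tilde\eta$ minimize, over $\eta(\Theta_1)$, the Kolmogorov distance between the mixture and the empirical distribution function.

At the true $\eta$ this distance is $O_P(n^{-1/2})$. Indeed, the state frequencies have variance $O(1/n)$, and given the chain the observations from each state are i.i.d. By (6), the map from $\eta$ to the distribution function is injective up to labelling and has an injective derivative. By compactness its inverse is Lipschitz up to labelling. Hence $\tilde\eta-\eta=O_P(n^{-1/2})$ after relabelling.

We have $\Phi=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\pi$, with $\lambda=\phi_{11}+\phi_{22}-1$. Since $q\le4n$, it remains to estimate $\lambda$. Let $\xi_i=(Y_i,Y_i^2)-\mathbb E(Y_0,Y_0^2)$. For $i\ne j$,
$$\mathbb E\langle\xi_i,\xi_j\rangle=\tau(\eta)\lambda^{|i-j|},$$
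where
$$\tau(\eta)=\pi_1\pi_2\big[(\mu_1-\mu_2)^2+(\mu_1^2+\sigma_1^2-\mu_2^2-\sigma_2^2)^2\big]>0.$$

Take the weights $w_{ij}=N(b(i),b(j))/(n_{b(i)}n_{b(j)})$. Their row sums are at most $2$, and $\sum_{i\ne j}w_{ij}^2\le q$. With $\bar\xi$ the sample mean, put
$$\hat F=\sum_{i\ne j}w_{ij}\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle,\qquad H(x)=\sum_{i\ne j}w_{ij}x^{|i-j|}.$$
The unknown centering cancels, so $\hat F$ is a symmetric statistic. By (5) and the bound on the row sums, omitting $\bar\xi$ changes $\hat F$ by $O_P(1)$. Lemma 14 then gives $\hat F=\tau(\eta)H(\lambda)+O_P(\sqrt q)$.

By the Cauchy–Schwarz inequality, $H(\lambda)\le C\sqrt{qn}$. Therefore
$$\hat F/\tau(\tilde\eta)=H(\lambda)+O_P(\sqrt q).$$
The polynomial $H$ has nonnegative coefficients and linear coefficient $q$, so $H'\ge q$ on $[0,1]$. A minimizer $\hat\lambda\in[0,1]$ of $|H(x)-\hat F/\tau(\tilde\eta)|$ thus satisfies $\hat\lambda-\lambda=O_P(q^{-1/2})$. □

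### 3.6. Proof of Theorem 9

*Proof.* Let $L_n$ now denote the likelihood of the ordered sample. For $a\in\mathbb R^{3K-1}$ put $g_a=a^{\mathsf T}M^{-1}s$, so that $a=\mathbb E[sg_a]$. Define the centered variable
$$e_n(v,a)=\partial_v\log L_n-\sum_ig_a(Y_i).$$
Expanding the square gives
$$n^{-1}\|e_n(v,a)\|^2\to v^{\mathsf T}I_0v-2a^{\mathsf T}Dv+a^{\mathsf T}Va.\tag{15}$$

*Step 1.* Suppose that $v^{\mathsf T}I_0v=0$. Since (15) is nonnegative for all $a$, we get $Dv=0$. The covariance of $\partial_v\log L_n$ with $\sum_{t<n}\gamma_k(Y_t)\gamma_l(Y_{t+1})$ then equals $(n-1)\pi_k\partial_v\phi_{kl}$. The two variances are $o(n)$ and $O(n)$, so $\partial_v\phi_{kl}=0$. Hence $v=0$, and $I_0$ is nonsingular.

The minimum of (15) over $v$ is $a^{\mathsf T}(V-V^{full})a$. So this matrix is positive semidefinite, and $a$ lies in its kernel exactly when $\|e_n(v,a)\|=o(\sqrt n)$ for some $v$.

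*Step 2.* If $\Phi=\mathbf 1\pi$, choose $v$ tangent to the i.i.d. submodel with $Dv=M^{-1}a$. Then $e_n(v,a)=0$. Hence $V=V^{full}$ in this case.

For general $\Phi$, let $g$ be a polynomial of degree at most two with $\int gf=0$, and put $\bar g_k=\int g\varphi_k$. Solve $x-\Phi x=\bar g$, and define a direction $v$ by
$$\partial_v\varphi_k=(g-\bar g_k)\varphi_k,\qquad\partial_v\phi_{kl}=\phi_{kl}(\bar g_k+x_l-x_k).$$
The first formula corresponds to a change of $(\mu_k,\sigma_k^2)$, and the second has zero row sums. The complete-data score telescopes to $\sum_ig(Y_i)$ plus a bounded term.

Moreover, $gf=\sum_k\pi_k(g-\bar g_k)\varphi_k+\sum_k\pi_k\bar g_k\varphi_k$ shows that $g$ is a combination of the coordinates of $s$. So $g=g_a$ with $a=\nabla_\eta\int gf$, where $g$ is held fixed in the differentiation. Thus both gradients in (b) lie in the kernel.

*Step 3.* Conversely, suppose that $\|e_n(v,a)\|=o(\sqrt n)$. Write $g=g_a$ and $\partial_v\varphi_k=\chi_k\varphi_k$, with polynomials $\chi_k$. Let $\gamma$ be bounded with $\int\gamma\varphi_k=0$ for all $k$. Conditioning on the chain gives
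$$\mathbb E\Big[e_n(v,a)\sum_{t<n}\gamma_j(Y_t)\gamma(Y_{t+1})\Big]=(n-1)\pi_j\int\gamma\sum_k\phi_{jk}(\chi_k-g)\varphi_k.$$
The left side is $o(n)$, so the integral vanishes. As $\gamma$ was arbitrary,
$$\sum_k\phi_{jk}(\chi_k-g)\varphi_k\in\mathcal E:=\operatorname{span}(\varphi_1,\dots,\varphi_K)\quad\text{for all }j.\tag{16}$$
Let $\mathcal E^2$ be the span of the products $\varphi_k\varphi_l$.

If $\Phi$ is nonsingular, (16) gives $(\chi_k-g)\varphi_k\in\mathcal E$ for every $k$. Hence $(\chi_k-\chi_l)\varphi_k\varphi_l\in\mathcal E^2$, and by (6) all differences $\chi_k-\chi_l$ are constant. Multiplication by $\chi_1-g$ therefore maps $\mathcal E$ into itself. By the Cayley–Hamilton theorem this continuous function takes finitely many values, so it is constant.

Thus $g=c_0+c_1y+c_2y^2$, which identifies the kernel. The $(\mu_k,\sigma_k^2)$-part of $a$ is then $\pi_k(c_1+2c_2\mu_k,\,c_2)$. Unless $a=0$, it is nonzero for every $k$. So the kernel contains no coordinate vector, and (b) is proved.

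*Step 4.* Suppose only that $\Phi$ has two different rows $w$ and $w'$, and let $a$ be in the kernel. Eliminating $g$ from the corresponding relations (16) gives
$$\sum_{k<l}(w_kw_l'-w_lw_k')(\chi_k-\chi_l)\varphi_k\varphi_l\in\mathcal E^2.$$
Write $\varphi_k\propto\exp(\beta_{k1}y+\beta_{k2}y^2)$, and label the states so that the vectors $\beta_k$ decrease lexicographically. Let $m$ be the first index with $w'_m/w_m\ne w_1'/w_1$.

Every pair $k<l$ with a nonzero coefficient has $l\ge m$. Among these pairs, only $(1,m)$ has the exponent $\beta_1+\beta_m$. By (6), $\chi_1-\chi_m$ is constant.

Averaging (16) with the weights $\pi_j$ also gives $gf-\sum_k\pi_k\chi_k\varphi_k\in\mathcal E$. For $g=\partial\log f/\partial\mu_1$, this forces $\chi_1$ to be nonconstant and $\chi_m$ to be constant. The corresponding $a$ is therefore not in the kernel. This proves (a). □

## 4. Conclusion

For positive transition probabilities and distinct state laws, a consistent first stage of the estimator in [1] cannot be improved asymptotically by any procedure that sees only the unordered values in $o(n)$ cells. The information about the transition matrix, beyond that carried by the marginal law, is bounded by the index $Q$. This index depends on the arrangement of the cells as well as on their number.

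The constants in Proposition 11 depend only on $\varepsilon$ in (4). That result therefore also covers multivariate observations and general state spaces.

Three questions remain open. The two bounds in Theorem 4 use different bases, so their orders need not agree for every grouping. The attaining estimator in Theorem 7 was constructed only for two positively correlated states. Finally, transition matrices with zero entries are not covered by the cutting argument.

## A. The size of the index

*Proof of Proposition 5.*

*Part 1.* Put $\kappa=2r/(1-r)$. Then $\sum_{b'}N_r(b,b')\le\kappa n_b$ and $N_r(b,b')\le\kappa n_{b'}$. So each $b$ contributes at most $\kappa^2$ to $Q_r$. The same argument with $\kappa=2$ gives $q\le4B$.

Next, $N_r\ge rN$ gives $Q_r\ge r^2q$. Finally, the Cauchy–Schwarz inequality gives
$$n^2q\ge\Big(\sum_{b,b'}N(b,b')\Big)^2=4(n-1)^2\ge n^2.$$

*Part 2.* An interval of length at least two contributes at least $1$ to $q$ through $N(b,b)$. Two adjacent cells of size one contribute $2$. Pairing successive cells gives $q\ge\max(1,\lfloor B/2\rfloor)\ge B/3$.

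*Part 3.* Let $m=n/B$. The counts $N(b,b')$ are integers, so $q\ge2(n-1)/m^2\ge B^2/n$. For a random grouping,
$$\mathbb EQ_r=m^{-2}\sum_{i\ne j}\ \sum_{i'\ne j'}r^{|i-j|+|i'-j'|}\,\mathbb P(i\sim i',\ j\sim j').$$
The terms in which $\{i,j\}$ meets $\{i',j'\}$ have total weight $O(n)$. The other terms have total weight $O(n^2)$, and for them the probability is at most
$$\frac{m-1}{n-1}\cdot\frac{m-1}{n-3}\le\frac{4m^2}{n^2}.$$
Hence $\mathbb EQ_r\le C_r(n/m^2+1)$.

*Part 4.* One direction follows from Part 1. For the other, suppose that $B\ge cn$ along a subsequence. Then at least $cn/2$ cells have size at most $2/c$. Choose one point in each of them and order these points. At least $cn/4-1$ successive gaps have length at most $4/c$. Each such gap gives a different pair of cells, which contributes at least $c^2r^{8/c}/4$ to $Q_r$. So $Q_r\ne o(n)$. □

## B. Variance of quadratic forms

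The following standard estimate is included for completeness.

**Lemma 14.** *Assume (4), and let $\xi_i=g(Y_i)$ be centered with a finite eighth moment. For all symmetric weights,*
$$\operatorname{Var}\sum_{i\ne j}w_{ij}\xi_i\xi_j\le C\sum_{i\ne j}w_{ij}^2,$$
*where $C$ depends only on $\varepsilon$ and on a bound for $\mathbb E\xi_0^8$.*

*Proof.* Set $w_{ii}=0$, and let $\Gamma$ be the covariance matrix of $(\xi_1,\dots,\xi_n)$. The variance equals
$$2\operatorname{tr}(w\Gamma w\Gamma)+\sum_{i,j,k,l}w_{ij}w_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l).$$
By (5), the operator norm of $\Gamma$ is bounded. This controls the first term.

For the second, order the four times and split them at their largest gap $d$. If $d\ge1$, replacing the two groups by independent copies makes the cumulant vanish. By (5), this replacement changes each moment involved by $O((1-\varepsilon)^d)$. So the cumulant is $O((1-\varepsilon)^d)$, a bound which also holds for $d=0$.

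For fixed $i$ there are $O((d+1)^3)$ triples $(j,k,l)$ with largest gap $d$. The absolute cumulants are therefore summable over $(j,k,l)$, uniformly in $i$. The inequality $2|w_{ij}w_{kl}|\le w_{ij}^2+w_{kl}^2$ completes the proof. □
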